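\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Convergence Rate of Learning a Nash Equilibrium\\ under Correlated Gradient Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong variational stability in games and gradient dominance in optimization (with a unique minimizer) are special cases of one condition, which we call correlated gradient dominance. It needs no convexity, and it can hold at equilibria that are unstable for gradient play. Consider $N$ players with compact convex action sets in $\R^d$ and a Lipschitz pseudo-gradient (blockwise Lipschitz if the game is not convex). Under this condition we give an uncoupled algorithm, using a common clock, a bound $\kappa$ on the condition number and queries near the action sets, whose played action has mean squared error $C(\kappa)\,O(Nd/\sqrt t)$ under noisy one-point feedback. Here $C(\kappa)=\exp(O(\kappa^2\log 2\kappa))$. For large $\kappa$, $N\ge2$, $d\ge\kappa^2$ and all large $t$, we show that every algorithm, even a centralized one, has worst-case error at least $\exp(\Omega(\kappa^{1/8}))\,Nd/\sqrt t$. In this range the minimax rate is thus that of strongly monotone games, but its constant is exponential in a power of $\kappa$, whereas it is polynomial under strong variational stability.
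\end{abstract}

\section{Introduction}\label{sec:intro}

In payoff-based learning, a player sees the cost she has just incurred and nothing else. She knows neither the other players' actions nor the form of her own cost function. A basic question is in which games such players can reach a Nash equilibrium as fast as a single agent can minimize a strongly convex function.

For strongly monotone games the answer is known. The mean squared error $O(t^{-1/3})$ of \cite{bravo} was improved to order $t^{-1/2}$ in \cite{dfr,ba}, which is the order of the lower bound for noisy zeroth-order optimization \cite{shamir}. Tatarenko and Kamgarpour \cite{tk} showed that monotonicity is not needed. They obtained the rates $O(Nd/\sqrt t)$ for one-point and $O(N^2d^2/t)$ for two-point feedback in convex games whose equilibrium is strongly variationally stable, a strong form of the stability notion of \cite{mz}.

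In optimization, convexity is usually relaxed in another way, by gradient dominance \cite{karimi}, and the zeroth-order rates survive this relaxation too \cite{akhavan}. The work \cite{tk} asks how gradient dominance is connected with variational stability. It also asks for rates in non-convex games and for lower bounds in the dimension. Among the existing results for non-convex games, \cite{chao} studies gradient methods under a player-wise dominance condition, and \cite{sakos} treats games that become monotone after a change of variables, which the algorithm must know.

We connect the two conditions through correlated play. Suppose that a joint action is drawn at random and each player is told only her own part. We require the \emph{conditional mean} of the gradients to dominate the distance to the equilibrium. For one player this is gradient dominance. With several players it follows from strong variational stability. If each cost is strongly convex in the player's own action, it says exactly that every $\varepsilon$-correlated equilibrium is within $O(\sqrt\varepsilon)$ of the Nash equilibrium in root mean square.

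Related ideas appear in the work on correlated equilibria. Their uniqueness is known for strictly concave potential games and strictly monotone games \cite{neyman,ui}. First-order versions for non-convex games were introduced in \cite{cai,ahunbay}, where \cite{ahunbay} also describes dual certificates in the form of vector fields. In convex games, the multi-scale algorithms of \cite{dagan,peng} find an $\varepsilon$-correlated equilibrium with a mild dependence on the dimension, but in a number of rounds exponential in $1/\varepsilon$. Used directly, they give only a logarithmic rate in $t$ for the empirical distribution of play. Finding a correlated equilibrium of polynomial support takes exponentially many queries \cite{anag}, but that result is not stated under a promise of uniqueness. Our contributions are as follows; the standing assumptions are in Section~\ref{sec:setup}.
\begin{itemize}
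\item We introduce correlated gradient dominance and prove the relations stated above. The condition is preserved when each player changes her coordinates and her unit of cost. It can hold when gradient play is unstable for every choice of the players' step sizes.
\item Under this condition, we give a payoff-based algorithm whose played action converges at the rate $O(Nd/\sqrt t)$ under noisy one-point feedback. With exact two-point feedback and jointly smooth costs, the rate is $O(Nd/t)$. The constants are exponential in a power of the condition number $\kappa$ (Theorem~\ref{th:upper}).
\item For noisy one-point feedback, large $\kappa$, $N\ge2$, $d\ge\kappa^2$ and large $t$, we prove a lower bound that matches in $N$, $d$ and $t$ and is also exponential in a power of $\kappa$ (Theorem~\ref{th:lower}). The exponential factor therefore cannot be confined to a transient phase.
\end{itemize}

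Section~\ref{sec:setup} defines the class of games and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:rate} states both theorems and proves the upper bound. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notations.}
We write $[N]=\{1,\dots,N\}$. Superscripts refer to players, and a vector without a superscript collects all players' components. Norms are Euclidean, $\Proj_\Omega$ is the projection on $\Omega$, and $\avg$ is a uniform average over a finite index set. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Game Setup and Correlated Gradient Dominance}\label{sec:setup}

Player $i\in[N]$ has an action set $A^i\subset\R^d$ and a cost $J^i$. Let $A=\prod_iA^i$. The \emph{pseudo-gradient} is $M=(M^1,\dots,M^N)$, where $M^i=\nabla_{a^i}J^i$. A point $a^*\in A$ is a \emph{Nash equilibrium} if each $a^{i*}$ minimizes $J^i(\cdot,a^{-i*})$ over $A^i$. As in \cite{tk}, queries may leave $A$. Ours stay in $A_+=\prod_iA^i_+$, where $A^i_+$ is the set of points within distance $1$ of $A^i$.

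\begin{assumption}\label{as:sets}
Each $A^i$ is convex and compact, with diameter at most $D$. On $A_+$, each $J^i$ is continuous, is differentiable in $a^i$, and satisfies $|J^i|\le B$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $M$ is $L$-Lipschitz on $A_+$. In addition, one of the following holds on $A$:
(a) each $J^i$ is convex in $a^i$; or
(b) $\|M^i(a)-M^i(a')\|\le\sum_{l}L_{il}\|a^l-a'^l\|$ for a nonnegative matrix $(L_{il})$ of spectral norm at most $L$.
\end{assumption}

Condition (b) involves no convexity. Every Lipschitz pseudo-gradient satisfies it once $L$ is multiplied by $N$.

A \emph{swap} is a map $\phi(a)=(\phi^1(a^1),\dots,\phi^N(a^N))$ with arbitrary $\phi^i:A^i\to A^i$. A \emph{correlated action} is a random vector $X$ that takes finitely many values in $A$. Its \emph{residual} is
\begin{equation}\label{eq:res}
\Res(X)=\max_{\phi}\ \E\big\{2L\ip{M(X)}{X-\phi(X)}-L^2\|X-\phi(X)\|^2\big\},
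\end{equation}
where the maximum is over all swaps. It is attained at $\phi^i(X^i)=\Proj_{A^i}[X^i-\E\{M^i(X)|X^i\}/L]$. When these projections are inactive,
\begin{equation}\label{eq:resfree}
\Res(X)=\sum_{i=1}^N\E\big\|\E\{M^i(X)\,|\,X^i\}\big\|^2 .
\end{equation}

\begin{definition}\label{def:cgd}
A Nash equilibrium $a^*$ satisfies \emph{$\nu$-correlated gradient dominance} ($\nu$-CGD) if
\[
\Res(X)\ge\nu^2\,\E\|X-a^*\|^2\qquad\text{for every correlated action }X.
\]
\end{definition}

\begin{assumption}\label{as:cgd}
The game has a Nash equilibrium $a^*$ that satisfies $\nu$-CGD for some $\nu>0$. The \emph{condition number} is $\kappa=\max\{1,L/\nu\}$.
\end{assumption}

Every Nash equilibrium has zero residual, so $a^*$ is the only one. Recall that $a^*$ is \emph{$\nu$-strongly variationally stable} if $\ip{M(a)}{a-a^*}\ge\nu\|a-a^*\|^2$ on $A$. The correlated equilibrium gap of $X$ is
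\[
\Gap(X)=\max_\phi\sum_i\E\{J^i(X)-J^i(\phi^i(X^i),X^{-i})\}.
\]
The next proposition, proved in the Appendix, places Definition~\ref{def:cgd} among the known conditions.

\begin{prop}\label{prop:class}
Let Assumption~\ref{as:sets} hold, let $M$ be $L$-Lipschitz on $A$, and let $a^*$ be a Nash equilibrium.
\begin{enumerate}
\item[(i)] Let $\nu\le L$. Suppose that some swap $\phi$ satisfies, for all $a\in A$,
\[
\|a-\phi(a)\|\le\|a-a^*\|,\qquad \ip{M(a)}{a-\phi(a)}\ge\nu\|a-a^*\|^2 .
\]
Then $\nu$-CGD holds. The choice $\phi\equiv a^*$ is strong variational stability.
\item[(ii)] Let $N=1$. Then CGD holds for some $\nu>0$ if and only if $a^*$ is the unique minimizer and $\Res(a)\ge2\alpha(J(a)-J(a^*))$ on $A$ for some $\alpha>0$. The latter is gradient dominance in the constrained form of \cite{karimi}. Given $\alpha$, one can take $\nu=\alpha/2$.
\item[(iii)] If each $J^i$ is $\alpha$-strongly convex in $a^i$ on $A$, then $2\alpha\,\Gap(X)\le\Res(X)\le2L\,\Gap(X)$.
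\item[(iv)] Let $J^i(a)=c_i\bar J^i(\chi^1(a^1),\dots,\chi^N(a^N))$, where $c_i\ge1$ and $\chi^i$ is a bijection onto a convex set $\bar A^i$. Let $\chi^i$ and its inverse be $\Lambda$-Lipschitz, $\Lambda\ge1$, and let the game $\bar J$ also have an $L$-Lipschitz pseudo-gradient. If $\chi(a^*)$ satisfies $\nu$-CGD in $\bar J$, then $a^*$ satisfies $\nu/(2\Lambda^2)$-CGD in $J$.
\end{enumerate}
\end{prop}

By (i) and (iv), the class contains non-convex games that are strongly variationally stable in coordinates unknown to the players. It also contains games in which gradient play is unstable.

\begin{example}\label{ex:rot}
Let $N=d=2$, identify $\R^2$ with $\mathbb C$, and let both action sets be the unit disc. With $\omega=2+\mathrm i$, put
\[
J^1=\tfrac12|a^1-\omega a^2|^2,\qquad J^2=\tfrac12|a^2-\omega a^1|^2 .
\]
The equilibrium $a^*=0$ is not even locally variationally stable, since $\ip{M(a)}{a}=-\|a\|^2$ when $a^1=a^2$.

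The eigenvalues of the dynamics $\dot a^i=-\gamma_iM^i(a)$ solve $(s+\gamma_1)(s+\gamma_2)=(3+4\mathrm i)\gamma_1\gamma_2$. Comparing real parts shows that no root is purely imaginary. For $\gamma_1=\gamma_2=1$ one root is $1+\mathrm i$. By continuity, $a^*$ is unstable for all $\gamma_1,\gamma_2>0$.

Now let $\zeta=(2-4\mathrm i)/5$. Then $|\zeta|\le1$, $|1-\zeta|=1$ and $\bar\omega\zeta=-2\mathrm i$. Hence $\phi(a)=(1-\zeta)a$ is a swap, and $\ip{M(a)}{\zeta a}=\frac25\|a\|^2$. By Proposition~\ref{prop:class}(i), $\frac25$-CGD holds.
\end{example}

\section{Payoff-Based Learning Algorithm}\label{sec:alg}

\subsection{Algorithm iterates}

Each player keeps several copies of her state, which move at different speeds, and in each round she plays near a randomly chosen copy. Let
\begin{equation}\label{eq:weights}
K=\lceil2160\kappa^2\rceil,\qquad w_k=\frac{(K-k)^2}{Z}\quad(k=0,\dots,K),\qquad Z=\sum_{l=1}^Kl^2\ge\frac{K^3}3 .
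\end{equation}
The weights sum to one and $w_K=0$, so copy $K$ is never played.

Time is divided into \emph{epochs} $n=0,1,\dots$. Epoch $n$ has $K^K$ \emph{stages} of $T_n$ rounds each. For $k=0,\dots,K$, its stages are partitioned into \emph{$k$-blocks} of $K^{K-k}$ consecutive stages. A $k$-block with $k<K$ thus consists of $K$ blocks of level $k+1$. The value of player $i$'s copy $k$ in stage $s$ is $x^i_{s,k}\in A^i$, and it is constant on each $k$-block. In stage $s$ she also forms an estimate $\hat g^i_{s,k}$ of her gradient at copy $k$, for each $k<K$; see \eqref{eq:ghat} below.

\medskip\noindent\textbf{Algorithm 1} (player $i$, with arbitrary $\mu^i(0)\in A^i$). In epoch $n$:
\begin{enumerate}
\item Copy $0$ equals the state $\mu^i(n)$ throughout.
\item Consider a $k$-block, $k<K$, on which copy $k$ equals $x^i$. On its $K$ sub-blocks, copy $k+1$ takes the values $y^i_1,\dots,y^i_K$ given by
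\begin{equation}\label{eq:update}
y^i_1=x^i,\qquad y^i_{r+1}=\Proj_{A^i}\Big[y^i_r-\frac1K\Big(\frac{\hat g^i_r}{L}+2(y^i_r-x^i)\Big)\Big],
\end{equation}
where $\hat g^i_r$ is the average of $\hat g^i_{s,k}$ over the stages of the $r$th sub-block.
\item At the end of the epoch, $\mu^i(n+1)=\avg_s\sum_kw_kx^i_{s,k}$.
\end{enumerate}

\begin{rem}
The nested blocks, and the idea of telescoping costs from one level to the next, come from \cite{dagan,peng}. We tie each copy to its parent by a proximal term and drive it with the parent's gradient, which removes the need for convexity. We also let the weights taper to zero. This makes the error of an epoch proportional to the current error, rather than to the size of $A$ (Proposition~\ref{prop:epoch}). A fixed depth $K$ then suffices for all accuracies.
\end{rem}

\subsection{Gradient estimation in the one-point and two-point settings}

In each round of stage $s$, player $i$ draws a level $k^i$ with law $w$ and a vector $u^i$ uniform on the unit sphere. All draws are independent. She plays
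\[
\xi^i=X_s^i+\sigma_nu^i,\qquad\text{where } X_s^i=x^i_{s,k^i}.
\]
The index $j\in\{1,2\}$ distinguishes two feedback models.

For $j=1$, she observes $J^i(\xi)+\varepsilon^i$. Given the past and the current draws, the noise $\varepsilon^i$ has mean zero and variance at most $B^2$; it may vanish. She sets
\[
m^i=\frac d{\sigma_n}\big(J^i(\xi)+\varepsilon^i\big)u^i,\qquad \sigma_n=2^{-n/2},\qquad T_n=d^24^n .
\]
For $j=2$, she observes $J^i(\xi)$ and $J^i(X_s)$ exactly and sets
\[
m^i=\frac d{\sigma_n}\big(J^i(\xi)-J^i(X_s)\big)u^i,\qquad \sigma_n=\frac{2^{-n/2}}{Nd},\qquad T_n=d\,2^n .
\]
Only for $j=2$, we use the following assumption.

\begin{assumption}\label{as:two}
On $A_+$, the full gradient of each $J^i$ exists, has norm at most $B$, and is $B$-Lipschitz.
\end{assumption}

In both models,
\begin{equation}\label{eq:ghat}
\hat g^i_{s,k}=\frac1{w_kT_n}\sum_{\text{rounds of stage }s}\mathbf 1\{k^i=k\}\,m^i .
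\end{equation}

\subsection{Properties of the gradient estimators}

Given the copies in stage $s$, the vector $\hat g^i_{s,k}$ estimates
\[
g^i_{s,k}=\E\{M^i(x^i_{s,k},X_s^{-i})\},
\]
where the expectation is over the other players' levels. The error of epoch $n$ is
\[
\mathcal E_n=\avg_s\sum_{k<K}w_k\|\hat g_{s,k}-g_{s,k}\|^2 .
\]

\begin{lem}\label{lem:est}
Let Assumptions~\ref{as:sets} and~\ref{as:lip} hold, and also Assumption~\ref{as:two} if $j=2$. Then $\E\,\mathcal E_n\le N(9L^2+3KB^2)2^{-n}$.
\end{lem}

\begin{proof}
Condition on the history before stage $s$ and write $\sigma=\sigma_n$. We use the identity of \cite{fkm}: $\E\{\frac d\sigma f(x+\sigma u)u\}=\E\nabla f(x+\sigma u')$, where $u'$ is uniform in the unit ball. Given all levels, it shows that in both models $m^i$ has mean $\E M^i(X^i_s+\sigma u',\xi^{-i})$. The vector under this expectation is within $2L\sigma$ of $M^i(\xi)$, and $\|M(\xi)-M(X_s)\|\le L\sqrt N\sigma$. Hence
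\begin{equation}\label{eq:bias}
\|\E\{m\,|\,k^1,\dots,k^N\}-M(X_s)\|\le3L\sqrt N\sigma .
\end{equation}
Since $g^i_{s,k}=\E\{M^i(X_s)|k^i=k\}$, Jensen's inequality gives $\sum_kw_k\|\E\hat g_{s,k}-g_{s,k}\|^2\le9L^2N2^{-n}$.

Let $V$ bound the second moment of $m^i$, given the past and the levels. For $j=1$ we can take $V=2B^2d^2/\sigma^2$. For $j=2$, Taylor's formula and the identity $\E\ip{\nabla J^i(X_s)}{u}^2=\|\nabla J^i(X_s)\|^2/d$ allow $V=2dB^2+\frac12B^2d^2N^2\sigma^2\le3dB^2$. In both cases $V/T_n\le3B^22^{-n}$. The centered summands in \eqref{eq:ghat} are martingale differences, so $\hat g^i_{s,k}$ has variance at most $V/(w_kT_n)$. Multiply by $w_k$ and sum over $k<K$ and $i\in[N]$.
\end{proof}

\section{Convergence Rate of the Algorithm}\label{sec:rate}

Let $\xi(t)$ be the joint action played in round $t\ge1$, counting rounds over all epochs. Put $\Theta=1+D^2+B^2/L^2$.

\begin{theorem}\label{th:upper}
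Let Assumptions~\ref{as:sets}--\ref{as:cgd} hold, and also Assumption~\ref{as:two} if $j=2$. If all players follow Algorithm~1, then $\xi(t)\to a^*$ almost surely, and for every $t\ge1$
\[
\E\|\xi(t)-a^*\|^2\le K^{3K}\,\Theta\cdot
\begin{cases}
Nd/\sqrt t,& j=1,\\[2pt]
Nd/t,& j=2.
\end{cases}
\]
Here $K^{3K}=\exp(O(\kappa^2\log2\kappa))$ depends only on $\kappa$.
\end{theorem}

\begin{theorem}\label{th:lower}
There are absolute constants $L_0,\kappa_0,c>0$ with the following property. Let
\[
\kappa\ge\kappa_0,\qquad N\ge2,\qquad d\ge\kappa^2,\qquad t\ge2^{\kappa^{1/8}}d^2 .
\]
Consider any randomized algorithm that makes $t$ adaptive queries in $\R^{Nd}$, observes all $N$ costs with independent standard Gaussian noise, and returns a point $\hat a$. Then there is a game for which
\[
\E\|\hat a-a^*\|^2\ge2^{c\kappa^{1/8}}\,\frac{Nd}{\sqrt t}.
\]
Its action sets are unit balls and each cost is strongly convex in the player's own action. It satisfies Assumptions~\ref{as:sets}--\ref{as:cgd} with $D=2$, $B=10$, $L=L_0$ and $\nu=L_0/\kappa$.
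\end{theorem}

\subsection{Discussion of the rates}

\emph{The minimax rate.} In the range of Theorem~\ref{th:lower}, the minimax error under noisy one-point feedback is $\exp(\kappa^{a})\,Nd/\sqrt t$, where $a$ lies between $1/8-o(1)$ and $2+o(1)$ as $\kappa\to\infty$. The dependence on $N$, $d$ and $t$ is exact. Communication between the players cannot improve it.

\emph{Comparison with strong variational stability.} Suppose that $a^*$ is $\nu$-strongly variationally stable. Run ordinary projected gradient play with step size $\gamma_t$, radius $\sigma_t$ and the one-point estimator above. By \eqref{eq:bias}, its mean squared error $e_t$ satisfies
\[
e_{t+1}\le(1-\nu\gamma_t)e_t+9\gamma_tL^2N\sigma_t^2/\nu+2\gamma_t^2NB^2d^2/\sigma_t^2 .
\]
Start at $t=d^2$ and take $\gamma_t=1/(\nu t)$ and $\sigma_t^2=d/\sqrt t$. Multiplying by $t$ and summing gives $e_t=O(\kappa^2\Theta Nd/\sqrt t)$, the order found in \cite{tk}. The two classes therefore share the same rate, but their constants are exponentially far apart.

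\emph{Algorithm parameters.} The players need a common round counter and common upper bounds on $L$ and $\kappa$, and also on $N$ if $j=2$. They need not know a swap as in Proposition~\ref{prop:class}(i) or the maps in Proposition~\ref{prop:class}(iv). We have not optimized the constant in \eqref{eq:weights}. The algorithm establishes the rate and is not meant for numerical use.

\subsection{Proof of the upper bound}

Dividing all costs by $L$ changes neither the algorithm nor $\kappa$ nor $\Theta$, so we assume $L=1$. Put
\[
p=M(a^*),\qquad P(a)=\ip p{a-a^*},\qquad W(a)=P(a)+\|a-a^*\|^2 .
\]
Since $a^*$ is a Nash equilibrium, $P\ge0$ on $A$. The term $P$ accounts for equilibria on the boundary. The swap $\phi\equiv a^*$ in \eqref{eq:res} gives $\Res(X)\ge2\E P(X)-3\E\|X-a^*\|^2$. Together with Assumption~\ref{as:cgd}, this yields
\begin{equation}\label{eq:WR}
\E W(X)\le\tfrac12\Res(X)+\tfrac52\E\|X-a^*\|^2\le3\kappa^2\Res(X)
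\end{equation}
for every correlated action $X$.

The main step is the following contraction. It holds for every realization of the estimates.

\begin{prop}\label{prop:epoch}
Let Assumptions~\ref{as:sets}--\ref{as:cgd} hold with $L=1$. Let $\overline W_n=\avg_s\sum_kw_kW(x_{s,k})$, where $s$ runs over the stages of epoch $n$. Then
\[
W(\mu(n+1))\le\overline W_n\le\tfrac16W(\mu(n))+240\kappa^2\mathcal E_n .
\]
\end{prop}

\begin{proof}
The first inequality is convexity of $W$. For the second, fix a realization of the epoch. Let $X$ be the correlated action obtained by drawing a uniform stage $s$ and then drawing $X_s$. All expectations in this proof refer to these auxiliary draws. Put
\[
S_s=\E\|X_s-a^*\|^2=\sum_kw_k\|x_{s,k}-a^*\|^2,\qquad S=\avg_sS_s,\qquad \overline P=\E P(X).
\]
Then $\overline W_n=\E W(X)=\overline P+S$. Define also
\[
f_s(y)=\sum_i\E\{J^i(y^i,X_s^{-i})-J^i(a^{i*},X_s^{-i})\},\qquad F_k=\avg_sf_s(x_{s,k}).
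\]
The gradient of $f_s$ is $1$-Lipschitz on $A$, and $\nabla f_s(x_{s,k})=g_{s,k}$.

\emph{Step 1: one block.}
Fix a $k$-block with $k<K$. Let $x$ and $y_1,\dots,y_{K+1}$ be the joint vectors in \eqref{eq:update}. Let $g_r$ be the average of $g_{s,k}$ over the $r$th sub-block, and put
\[
e_r=\hat g_r-g_r,\qquad \delta_r=y_r-x,\qquad q_r=g_r+e_r+2\delta_r .
\]
Then $y_{r+1}=\Proj_A[y_r-q_r/K]$. For any $z\in A$, the projection inequality gives
\[
\ip{q_r}{y_{r+1}-z}\le\tfrac K2\big(\|y_r-z\|^2-\|y_{r+1}-z\|^2-\|y_r-y_{r+1}\|^2\big).
\]
Moreover,
\[
\ip{q_r}{y_r-y_{r+1}}\le P(y_r)-P(y_{r+1})+\tfrac1{2K}\|q_r-p\|^2+\tfrac K2\|y_r-y_{r+1}\|^2 .
\]
Add the two inequalities, average over $r\in[K]$, and use $P(y_{K+1})\ge0$. With $b=x-z$ we obtain
\[
\avg_r\ip{q_r}{\delta_r+b}\le\tfrac12\|b\|^2+\tfrac1KP(x)+\tfrac3{2K}\avg_r\big(\|g_r-p\|^2+\|e_r\|^2+4\|\delta_r\|^2\big).
\]
On the left-hand side we use
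\[
2\ip{\delta_r}b\ge-\tfrac14\|\delta_r\|^2-4\|b\|^2,\qquad
\ip{e_r}{\delta_r+b}\ge-\tfrac14\|\delta_r\|^2-\tfrac12\|b\|^2-\tfrac32\|e_r\|^2 .
\]
Since $K\ge12$, it follows that
\begin{equation}\label{eq:block}
\avg_r\ip{g_r}b-5\|b\|^2\le\tfrac1KP(x)+\avg_r\Big(-\ip{g_r}{\delta_r}-\|\delta_r\|^2+\tfrac3{2K}\|g_r-p\|^2+2\|e_r\|^2\Big).
\end{equation}

\emph{Step 2: all blocks.}
Let $\phi$ attain the maximum in \eqref{eq:res} for $X$. In each block choose $b=(x-\phi(x))/10$, for which $z=x-b\in A$. The left-hand side of \eqref{eq:block} is then the block average of
\[
\tfrac1{20}\big(2\ip{g_{s,k}}{x_{s,k}-\phi(x_{s,k})}-\|x_{s,k}-\phi(x_{s,k})\|^2\big).
\]
The levels are drawn independently and $\phi$ acts player by player. Averaging over blocks and summing over $k$ with weights $w_k$ therefore gives exactly $\Res(X)/20$.

On the right-hand side, smoothness of $f_s$ gives, for each stage $s$ of the $r$th sub-block,
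\[
-\ip{g_{s,k}}{\delta_r}\le f_s(x_{s,k})-f_s(x_{s,k+1})+\tfrac12\|\delta_r\|^2 .
\]
By convexity, $\|g_r-p\|^2$ and $\|e_r\|^2$ are at most the averages of their stagewise counterparts. Also,
\[
\sum_kw_k\|g_{s,k}-p\|^2\le\E\|M(X_s)-p\|^2\le S_s .
\]
With $\Delta=\avg_s\sum_{k<K}w_k\|x_{s,k+1}-x_{s,k}\|^2$, we arrive at
\begin{equation}\label{eq:all}
\tfrac1{20}\Res(X)+\tfrac12\Delta\le\sum_{k<K}w_k(F_k-F_{k+1})+\tfrac1K\big(\overline P+\tfrac32S\big)+2\mathcal E_n .
\end{equation}

\emph{Step 3: bounds on $f_s$.}
We have $\|M^i(a^{i*},X_s^{-i})-M^i(X_s)\|\le\|X_s^i-a^{i*}\|$ and $\|M(X_s)-p\|\le\|X_s-a^*\|$. Hence $\|\nabla f_s(a^*)-p\|\le2\sqrt{S_s}$. We claim that, for $y\in A$,
\begin{equation}\label{eq:fbounds}
-2\sqrt{S_s}\,\|y-a^*\|\le f_s(y)\le W(y)+2S_s .
\end{equation}
Since $f_s(a^*)=0$, smoothness gives $f_s(y)\le P(y)+2\sqrt{S_s}\|y-a^*\|+\frac12\|y-a^*\|^2$, which implies the upper bound. Under Assumption~\ref{as:lip}(a), the lower bound follows from convexity of $f_s$ and $P(y)\ge0$. Under Assumption~\ref{as:lip}(b), integrating $M^i$ from $a^{i*}$ to $y^i$ gives
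\[
J^i(y^i,X_s^{-i})-J^i(a^{i*},X_s^{-i})\ge J^i(y^i,a^{-i*})-J^i(a^*)-\|y^i-a^{i*}\|\sum_lL_{il}\|X_s^l-a^{l*}\| .
\]
The difference of costs on the right is nonnegative, as $a^*$ is a Nash equilibrium. Summing over $i$ gives $f_s(y)\ge-\|y-a^*\|\,\E\|X_s-a^*\|$, and the claim follows.

\emph{Step 4: summation by parts.}
Since $w_K=0$,
\[
\sum_{k<K}w_k(F_k-F_{k+1})=w_0F_0-\sum_{k<K}(w_k-w_{k+1})F_{k+1}.
\]
From \eqref{eq:weights}, $w_0\le3/K$ and $(w_k-w_{k+1})^2/w_k\le4/Z$. Thus $\sum_{k<K}(w_k-w_{k+1})^2/w_k\le12/K^2$.

Let $D_k^2=\avg_s\|x_{s,k}-a^*\|^2$. By \eqref{eq:fbounds}, $F_0\le W(\mu(n))+2S$ and $-F_{k+1}\le2\sqrt S\,D_{k+1}$. The triangle inequality gives $(\sum_{k<K}w_kD_{k+1}^2)^{1/2}\le\sqrt S+\sqrt\Delta$. By the Cauchy--Schwarz inequality,
\[
\sum_{k<K}w_k(F_k-F_{k+1})\le\tfrac3K\big(W(\mu(n))+2S\big)+\tfrac7K\sqrt S\big(\sqrt S+\sqrt\Delta\big).
\]
Insert this into \eqref{eq:all} and use $\sqrt{S\Delta}\le(S+\Delta)/2$. The term in $\Delta$ is absorbed by the left-hand side, and
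\[
\Res(X)\le\tfrac{60}KW(\mu(n))+\tfrac{360}K\overline W_n+40\,\mathcal E_n .
\]
By \eqref{eq:WR} and $K\ge2160\kappa^2$, we get $\overline W_n\le\frac1{12}W(\mu(n))+\frac12\overline W_n+120\kappa^2\mathcal E_n$. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For $a\in A$, smoothness gives $P(a)\le\sum_i[J^i(a^i,a^{-i*})-J^i(a^*)]+\frac12\|a-a^*\|^2$. Hence $W(\mu(0))\le N(2B+2D^2)$. Put
\[
c_1=240\kappa^2N(9+3KB^2),\qquad c_2=N(2B+2D^2)+3c_1\le2K^2N\Theta .
\]
Lemma~\ref{lem:est} and Proposition~\ref{prop:epoch} give
\[
\E W(\mu(n+1))\le\E\overline W_n\le\tfrac16\E W(\mu(n))+c_12^{-n}.
\]
By induction, $\E W(\mu(n))\le c_22^{-n}$ and $\E\overline W_n\le c_22^{-n-1}$.

Let round $t$ lie in stage $s$ of epoch $n$. Since $S_s\le K^K\overline W_n$,
\[
\E\|\xi(t)-a^*\|^2=\E S_s+N\sigma_n^2\le(K^{K+2}+1)N\Theta\,2^{-n}.
\]
Also $t\le2K^KT_n$. Thus $2^{-n}\le d\sqrt{2K^K/t}$ for $j=1$, and $2^{-n}\le2K^Kd/t$ for $j=2$. The stated bounds follow.

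Finally, $\sum_n\E\overline W_n<\infty$, so $\overline W_n\to0$ almost surely. Throughout epoch $n$ we have $\|\xi(t)-a^*\|\le(K^K\overline W_n/w_{K-1})^{1/2}+\sqrt N\sigma_n$, which gives almost sure convergence.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

We hide the equilibrium at the end of a chain of $2^h$ points, each of which reveals only the next one. Three tools are borrowed. Hiding a chain in random directions is standard in optimization \cite{carmon}. Indexing it by the leaves of a binary tree is in the spirit of the swap regret lower bounds in \cite{dagan,anag}. Turning a fixed-point problem into an imitation game is also used in \cite{anag}. What has to be shown in addition is that the resulting game satisfies CGD, with a condition number polynomial in $h$.

Throughout this section, $h$ is an integer larger than a suitable absolute constant, and
\[
H=2^h,\qquad\eta=h^{-3},\qquad\lambda=h^{-3/2},\qquad\theta_0=1/(32h).
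\]

\subsection{A two-player game}

Let $\mathcal D$ consist of the dyadic subintervals of $[H]$ of lengths $1,2,\dots,H/2$, together with the singleton $\{H+1\}$. Then $|\mathcal D|<2H$. Let $u_I$, $I\in\mathcal D$, be independent uniform unit vectors in $\R^{d'}$, where $d'\ge h^{16}$. Put
\[
z_l=\sum_{I\ni l}u_I\quad(l\in[H+1]),\qquad z_*=z_{H+1}.
\]
Thus $z_l$ has $h$ terms for $l\le H$, and $z_*$ is a unit vector.

Let $\mathcal H$ be the event that $|\ip{u_I}{u_{I'}}|\le h^{-7}$ for all $I\ne I'$. A uniform unit vector $u$ satisfies $\Pr\{\ip ux>\theta\}\le\exp(-d'\theta^2/(2\|x\|^2))$ for fixed $x\neq0$ and $\theta>0$ \cite[Lemma~2.2]{ball}. A union bound gives $\Pr(\mathcal H)\ge1/2$. On $\mathcal H$, any sum of $m\le h^7$ distinct vectors $\pm u_I$ has norm at most $\sqrt{2m}$. In particular, $\|z_l\|\le\sqrt{2h}$.

Let $\Pi$ be the projection on the ball of radius $\sqrt{2h}$ about the origin. With the convention $\max\emptyset=0$, define
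\begin{equation}\label{eq:G}
\tau_\theta(x)=\max\{\min I:\ip{u_I}{\Pi x}>\theta\},\qquad
G_\theta(x)=z_{\min\{\tau_\theta(x)+1,\,H+1\}},\qquad
G(x)=\frac1{\theta_0}\int_{\theta_0}^{2\theta_0}G_\theta(x)\,d\theta .
\end{equation}
Fix a smooth radial map $\psi:\R^{d'}\to\R^{d'}$ that equals the identity for $\|y\|\le5\sqrt{2h}$, with $\|\psi\|\le10\sqrt{2h}$, with $\|\nabla\psi\|\le1$, and with a $(C/\sqrt h)$-Lipschitz Jacobian $\nabla\psi$. The costs of the two players, with actions $x$ and $y$, are
\begin{equation}\label{eq:game}
J^1=\tfrac12\|x-y\|^2,\qquad J^2=\tfrac12\|x-y\|^2+\tfrac\eta2\|y\|^2-\eta\ip{\psi(y)}{G(x)} .
\end{equation}
With $\tilde G=\nabla\psi(y)^\top G(x)$, the pseudo-gradient is $M^1=x-y$ and $M^2=y-x+\eta(y-\tilde G)$.

\begin{lem}\label{lem:lip}
On $\mathcal H$, the map $M$ is $L_0$-Lipschitz for an absolute constant $L_0\ge2$. Each cost is $\frac12$-strongly convex in the player's own action, and $M(z_*,z_*)=0$.
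\end{lem}

\begin{proof}
Call $I$ active at $x$ if $\ip{u_I}{\Pi x}>\theta_0$. Fewer than $m_0=4h/\theta_0^2=4096h^3$ intervals are active. Otherwise, summing $m_0$ of them would give $m_0\theta_0<\sqrt{2m_0}\sqrt{2h}$, which is false.

If $\tau_\theta(x)\ne\tau_\theta(x')$ for some $\theta\ge\theta_0$, then $\theta$ lies between $\ip{u_I}{\Pi x}$ and $\ip{u_I}{\Pi x'}$ for an interval $I$ active at $x$ or $x'$. The measure of such $\theta$ is at most the sum of $|\ip{u_I}{\Pi x-\Pi x'}|$ over these intervals. This sum is at most $\sqrt{4m_0}\|x-x'\|$. Hence $G$ is Lipschitz with constant $2\sqrt{2h}\sqrt{4m_0}/\theta_0\le Ch^3=C/\eta$.

Since $\|G\|\le\sqrt{2h}$, the map $\tilde G$ is $C$-Lipschitz in $y$. The first two claims follow. The last holds because $\tau_\theta(z_*)=H+1$, so that $G(z_*)=z_*$.
\end{proof}

\begin{prop}\label{prop:hard}
On $\mathcal H$, every random pair $(x,y)$ with finitely many values in $\R^{2d'}$ satisfies
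\[
\epsilon^2:=\E\|\E\{M^1|x\}\|^2+\E\|\E\{M^2|y\}\|^2\ge c\,h^{-16}\,\E\rho^2,\qquad\text{where }\rho^2=\|x-z_*\|^2+\|y-z_*\|^2 .
\]
\end{prop}

\begin{proof}
For any map $v:\R^{d'}\to\R^{d'}$, put
\[
\Phi_v=\ip{M^1}{v(x)}+\ip{M^2}{v(y)}=\ip{x-y}{v(x)-v(y)}+\eta\ip{y-\tilde G}{v(y)} .
\]
Conditioning and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:test}
\E\Phi_v\le\epsilon\,\big(\E\|v(x)\|^2+\E\|v(y)\|^2\big)^{1/2}.
\end{equation}
We apply this to two maps. Let $\mathcal C$ be the convex hull of $z_1,\dots,z_{H+1}$. Write $\bar x=\Proj_{\mathcal C}x$ and $n_x=x-\bar x$, and likewise for $y$. Put $\delta^2=\|n_x\|^2+\|n_y\|^2$. Since $z_*\in\mathcal C$, we have $\delta\le\rho$.

\emph{Step 1: the actions are close to $\mathcal C$.}
Take $v(x)=n_x$. Firm nonexpansiveness of the projection gives $\ip{x-y}{n_x-n_y}\ge\|n_x-n_y\|^2$. If $\|y\|\le5\sqrt{2h}$, then $\tilde G=G(x)\in\mathcal C$, so $\ip{y-\tilde G}{n_y}\ge\|n_y\|^2$. Otherwise $\|n_y\|\ge4\sqrt{2h}$, while $\bar y$, $\tilde G$ and $G(x)$ have norms at most $\sqrt{2h}$. In both cases,
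\begin{equation}\label{eq:far}
\ip{y-\tilde G}{n_y}\ge\tfrac12\|n_y\|^2,\qquad\|\tilde G-G(x)\|\le\|n_y\| .
\end{equation}
As $\delta^2\le2\|n_x-n_y\|^2+3\|n_y\|^2$, we get $\Phi_v\ge\eta\delta^2/6$. By \eqref{eq:test},
\begin{equation}\label{eq:delta}
(\E\delta^2)^{1/2}\le6\epsilon/\eta .
\end{equation}

\emph{Step 2: an almost skew-symmetric map.}
For $I\subset[H]$ in $\mathcal D$, let $I'$ be the other half of its dyadic parent. For $l\le H$ put $s_l=\sum_{I\ni l}\pm u_{I'}$, with the plus sign when $I'$ lies to the right of $I$. Put $s_{H+1}=0$. Define the skew-symmetric matrix $\Omega$ by $\Omega_{ll'}=\operatorname{sign}(l'-l)$ for $l,l'\le H$, with zero last row and column.

The intervals $I'$ that occur in $s_l$ partition $[H]\setminus\{l\}$. Hence $|\ip{s_l}{z_{l'}-z_*}-\Omega_{ll'}|\le2h^{-5}$, and the difference is zero if $l$ or $l'$ equals $H+1$.

For each $x$, fix a probability vector $\pi(x)$ with $\bar x=\sum_l\pi_l(x)z_l$, and put $s(x)=\sum_l\pi_l(x)s_l$. Taking the inner product of $z_*-\bar x$ with $z_*$ shows that $1-\pi_{H+1}(x)\le2\|\bar x-z_*\|\le2\|x-z_*\|$. Expanding bilinearly and using the skew-symmetry of $\Omega$, we obtain
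\begin{equation}\label{eq:skew}
\|s(x)\|\le C\sqrt h\,\|x-z_*\|,\qquad
|\ip{\bar x-\bar y}{s(x)-s(y)}|+|\ip{\bar y-z_*}{s(y)}|\le Ch^{-5}\rho^2 .
\end{equation}

Now take $v(x)=\lambda(\bar x-z_*)-s(x)$, so that $\|v(x)\|\le C\sqrt h\|x-z_*\|$. In $\Phi_v$, replace $x-y$ by $\bar x-\bar y$ and $y-\tilde G$ by $\bar y-G(x)$. By \eqref{eq:far}, this changes it by at most $C\sqrt h\rho\delta$. Together with \eqref{eq:skew}, this gives
\begin{equation}\label{eq:Phi}
\Phi_v\ge\frac1{\theta_0}\int_{\theta_0}^{2\theta_0}\Psi_\theta\,d\theta-C\sqrt h\,\rho\delta-Ch^{-5}\rho^2,
\end{equation}
where
\[
\Psi_\theta=\lambda\|\bar x-\bar y\|^2+\eta\lambda\ip{\bar y-G_\theta(x)}{\bar y-z_*}+\eta\ip{G_\theta(x)-z_*}{s(y)} .
\]

\emph{Step 3: a lower bound on $\Psi_\theta$.}
Let $\bar\rho^2=\|\bar x-z_*\|^2+\|\bar y-z_*\|^2$, which is at most $16h$. We claim that
\begin{equation}\label{eq:Psi}
\Psi_\theta\ge\tfrac13\eta\lambda\bar\rho^2-C\sqrt h\,\rho\delta .
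\end{equation}
If $G_\theta(x)=z_*$, this follows from $\bar\rho^2\le2\|\bar x-\bar y\|^2+3\|\bar y-z_*\|^2$.

Otherwise $\tau=\tau_\theta(x)<H$ and $G_\theta(x)=z_{\tau+1}$. The set $\{\tau+1,\dots,H+1\}$ is a disjoint union of at most $h+1$ members $I$ of $\mathcal D$. By the definition of $\tau$, each of them has $\ip{u_I}{\Pi x}\le2\theta_0$. In particular $\ip{z_*}{\Pi x}\le2\theta_0$, so $\rho\ge\|\Pi x-z_*\|\ge1/2$.

Let $e$ be the sum of these vectors $u_I$. Then $\|e\|\le2\sqrt h$, and $\ip e{z_l}$ is within $2h^{-5}$ of $\mathbf 1\{l>\tau\}$. Also $\|\bar y-\Pi x\|\le\|\bar y-x\|\le\|\bar x-\bar y\|+\delta$. Therefore
\[
\sum_{l>\tau}\pi_l(y)\le\ip e{\bar y}+2h^{-5}\le\tfrac18+2\sqrt h\,(\|\bar x-\bar y\|+\delta).
\]
Since $\Omega_{l,\tau+1}=1$ for $l\le\tau$, and all entries of $\Omega$ are at least $-1$,
\[
\ip{z_{\tau+1}-z_*}{s(y)}\ge1-2\sum_{l>\tau}\pi_l(y)-2h^{-5}\ge\tfrac23-4\sqrt h\,(\|\bar x-\bar y\|+\delta).
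\]
The middle term of $\Psi_\theta$ is at least $-8h\lambda\eta=-8\eta/\sqrt h$. Moreover,
\[
\lambda\|\bar x-\bar y\|^2-4\eta\sqrt h\,\|\bar x-\bar y\|\ge-4\eta^2h/\lambda=-4\eta/\sqrt h .
\]
Thus $\Psi_\theta\ge\eta/2-4\eta\sqrt h\,\delta$ for large $h$. Since $\lambda\bar\rho^2\le16/\sqrt h$ and $\rho\ge1/2$, this proves \eqref{eq:Psi}.

\emph{Step 4: conclusion.}
We have $\bar\rho^2\ge\rho^2/2-\delta^2$, $\delta\le\rho$ and $\eta\lambda=h^{-9/2}$. For large $h$, \eqref{eq:Phi} and \eqref{eq:Psi} therefore give $\Phi_v\ge\frac17h^{-9/2}\rho^2-C\sqrt h\rho\delta$. Take expectations and apply \eqref{eq:test} and \eqref{eq:delta}:
\[
\tfrac17h^{-9/2}\,\E\rho^2\le C\sqrt h\,(\E\rho^2)^{1/2}\,\epsilon/\eta .
\]
Hence $\epsilon\ge c\,h^{-8}(\E\rho^2)^{1/2}$.
\end{proof}

\subsection{The chain cannot be shortcut}

Scale the game \eqref{eq:game} by $r>0$: replace $J^i(x,y)$ by $r^2J^i(x/r,y/r)$. The equilibrium becomes $(rz_*,rz_*)$. The constants in Lemma~\ref{lem:lip} and Proposition~\ref{prop:hard} do not change.

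\begin{lem}\label{lem:info}
Let $b\ge1$ be an integer and $r=b^{-1/4}$. Draw the vectors $u_I$ conditionally on $\mathcal H$. Any estimate $\hat x$ based on $Hb$ adaptive queries of the scaled costs, with independent standard Gaussian noise, satisfies $\E\|\hat x-rz_*\|^2\ge r^2/8$.
\end{lem}

\begin{proof}
First draw the vectors without conditioning. The only unknown term in an observation at $(x,y)$ is $\eta r^2\ip{\psi(y/r)}{G(x/r)}$. Since $\|z_l\|\le h$ always, its absolute value is at most $r^2$.

For $l\in[H]$, define $G^{(l)}$ as in \eqref{eq:G}, but with the maximum restricted to intervals with $\min I<l$. It depends only on the $u_I$ with $\min I\le l$, and it also has norm at most $h$. Split the rounds into $H$ segments of length $b$. Call a query in segment $l$ \emph{bad} if $\ip{u_I}{\Pi(x/r)}>\theta_0$ for some $I$ with $\min I\ge l$. At every other query in that segment, $G^{(l)}$ and $G$ agree.

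Consider the following joint laws of the vectors, the algorithm's random seed and the observations. The law $\mathbb P$ uses $G$ throughout. The law $\mathbb Q$ uses $G^{(l)}$ in segment $l$, for every $l$. The law $\mathbb Q_l$ agrees with $\mathbb Q$ before segment $l$ and uses the zero map in segment $l$.

Under $\mathbb Q_l$, the queries of segment $l$ are independent of all $u_I$ with $\min I\ge l$. Each of them is therefore bad with probability at most
\[
\beta=2H\exp\big(-d'\theta_0^2/(4h)\big)\le2^{h+1}\exp(-h^{13}/4096).
\]
Up to the end of segment $l$, the laws $\mathbb Q$ and $\mathbb Q_l$ differ in $b$ Gaussian means, each by at most $r^2$. The likelihood ratio $d\mathbb Q/d\mathbb Q_l$ thus has second moment at most $\exp(br^4)\le3$ under $\mathbb Q_l$. By the Cauchy--Schwarz inequality, each query is bad under $\mathbb Q$ with probability at most $\sqrt{3\beta}$.

The chain rule for relative entropy now gives
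\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le Hb\cdot\tfrac12(2r^2)^2\sqrt{3\beta}=2H\sqrt{3\beta}.
\]
This bound does not depend on $b$. Under $\mathbb Q$, the estimate is independent of $z_*$. The event $\|\hat x-rz_*\|\le r/2$ implies $\ip{z_*}{\Pi(\hat x/r)}\ge1/2$, so its $\mathbb Q$-probability is at most $\beta$. By Pinsker's inequality, its $\mathbb P$-probability is at most $\beta+(H\sqrt{3\beta})^{1/2}\le1/4$. Conditioning on $\mathcal H$ at most doubles this probability, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $h=\lfloor c'\kappa^{1/8}\rfloor$ for a small absolute constant $c'\le1$. Then $d\ge h^{16}$ and $t\ge Hd^2$. Put
\[
b=\lceil t/H\rceil,\qquad r=b^{-1/4},\qquad m=\lfloor d/h^{16}\rfloor .
\]
Since $r^2\le1/d$, we have $2hmr^2\le1$.

Pair up the players. If one is left over, give her the cost $\frac12\|a^i\|^2$. In each pair, split the $d$ coordinates into $m$ groups of size at least $h^{16}$. In each group place an independent copy of the scaled game, drawn conditionally on $\mathcal H$. A player's cost is the sum of her costs in the groups, and her action set is the unit ball.

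We check the assumptions. Lemma~\ref{lem:lip} gives Assumption~\ref{as:lip}(a) and strong convexity. The point $a^*$ with components $rz_*$ in the groups (and $0$ for a leftover player) lies in $A$. It satisfies $M(a^*)=0$, so it is a Nash equilibrium. On $A_+$ the costs are bounded by $8+2\eta+20\eta hmr^2\le10$.

Within a pair with actions $x$ and $y$, the vector that collects the scaled terms $r\tilde G$ has norm at most $r\sqrt{2hm}\le1$. So $x-M^1/L_0$ and $y-M^2/L_0$ are convex combinations of points of the unit ball. The same holds for a leftover player, and \eqref{eq:resfree} applies. By Jensen's inequality, conditioning on a player's whole action gives a residual at least as large as conditioning on one group. Summing Proposition~\ref{prop:hard} over the groups thus gives $\nu$-CGD with $\nu=ch^{-8}$. This is at least $L_0/\kappa$ if $c'$ is small enough.

To bound the error in one group, reveal the vectors of all other groups to the algorithm and apply Lemma~\ref{lem:info}. Summing over the groups and using $b\le2t/H$, we get
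\[
\E\|\hat a-a^*\|^2\ge\Big\lfloor\frac N2\Big\rfloor\frac{mr^2}8\ge c\,\frac{2^{h/2}}{h^{16}}\,\frac{Nd}{\sqrt t}\ge2^{h/4}\frac{Nd}{\sqrt t}
\]
for large $h$. This is an average over the random games, so it holds for at least one of them.
\end{proof}

\begin{rem}
An exponential cost remains without noise. Take $N=2$, $d=h^{16}$, one group and $r^2=1/(2h)$, and use segments of one exact query each. The runs with $G$ and with the maps $G^{(l)}$ coincide until the first bad query, which occurs with probability at most $H\beta$. After $2^h$ exact queries, the worst-case mean squared error is therefore still at least $1/(16h)$.
\end{rem}

\section{Conclusion}\label{sec:concl}

Correlated gradient dominance contains both strong variational stability and gradient dominance with a unique minimizer. Under our smoothness assumptions, it lets payoff-based learners reach the equilibrium at the rate $Nd/\sqrt t$, in games that may be non-convex or unstable for gradient play. For large $\kappa$, $N\ge2$ and $d\ge\kappa^2$, this rate is minimax optimal under noisy one-point feedback, and its constant must be exponential in a power of $\kappa$.

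We have not determined that power: our bounds leave a gap between $1/8$ and $2$. We also do not treat sets of equilibria, merely variationally stable equilibria, or queries restricted to the action sets.

\appendix
\section{Proof of Proposition~\ref{prop:class}}

(i) Use the swap $a\mapsto a-\frac\nu L(a-\phi(a))$ in \eqref{eq:res}. It gives $\Res(X)\ge(2\nu^2-\nu^2)\E\|X-a^*\|^2$.

(ii) For one player, $\Res(X)$ is the mean of the residuals of the values of $X$, so it suffices to consider single points. Under CGD, the derivation of \eqref{eq:WR} gives
\[
J(a)-J(a^*)\le\ip{M(a^*)}{a-a^*}+L\|a-a^*\|^2\le3\kappa^2\Res(a)/L .
\]
For the converse we use the standard path-length argument. Let $\delta(a)=J(a)-J(a^*)$ and $a^+=\Proj_A[a-\nabla J(a)/L]$. Then $\Res(a)\ge L^2\|a-a^+\|^2$ and $\delta(a^+)\le\delta(a)-\Res(a)/(2L)$. For $a\ne a^*$, it follows that
\[
\sqrt{\delta(a)}-\sqrt{\delta(a^+)}\ge\frac{\Res(a)}{4L\sqrt{\delta(a)}}\ge\frac{\sqrt{2\alpha}}4\|a-a^+\| .
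\]
Along the iteration $a\mapsto a^+$, the value $\delta$ tends to zero, so the iterates converge to $a^*$. Summing the last inequality gives $\|a-a^*\|^2\le8\delta(a)/\alpha\le4\Res(a)/\alpha^2$.

(iii) With $b=X-\phi(X)$, the gain $J^i(X)-J^i(\phi^i(X^i),X^{-i})$ lies between $\ip{M^i(X)}{b^i}-\frac L2\|b^i\|^2$ and $\ip{M^i(X)}{b^i}-\frac\alpha2\|b^i\|^2$. The first bound gives $\Res\le2L\,\Gap$. The second, together with the swap $X-\frac\alpha Lb$ in \eqref{eq:res}, gives $\Res\ge2\alpha\,\Gap$.

(iv) Let $\bar X=\chi(X)$, let $\bar\phi$ attain its residual $\bar\Res$ in the game $\bar J$, and put $\bar b=\bar X-\bar\phi(\bar X)$. With $\gamma=1/(3\Lambda^2)$, define a swap $\phi$ by $\chi(\phi(X))=\bar X-\gamma\bar b$. Then $b=X-\phi(X)$ satisfies $\|b^i\|\le\Lambda\gamma\|\bar b^i\|$. Smoothness in both games gives
\[
\ip{M^i(X)}{b^i}+\tfrac L2\|b^i\|^2\ge J^i(X)-J^i(\phi^i(X^i),X^{-i})\ge c_i\big(\gamma\ip{\bar M^i(\bar X)}{\bar b^i}-\tfrac L2\gamma^2\|\bar b^i\|^2\big).
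\]
Since $\gamma(c_i+2\Lambda^2)\le c_i$, we obtain
\[
2L\ip{M^i(X)}{b^i}-L^2\|b^i\|^2\ge c_i\gamma\big(2L\ip{\bar M^i(\bar X)}{\bar b^i}-L^2\|\bar b^i\|^2\big).
\]
The last bracket has nonnegative mean, because $\bar\phi^i$ is optimal. Hence $\Res(X)\ge\gamma\bar\Res\ge\nu^2\E\|X-a^*\|^2/(3\Lambda^4)$. \qed

\end{document}
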